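\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\pt}{\partial}
\newcommand{\vp}{\varphi}
\newcommand{\al}{\alpha}
\newcommand{\df}{\,\mathrm d}
\newcommand{\im}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\jD}{\langle D\rangle}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}

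\title{Sharp Regularity Thresholds for the Boundary Observability of Degenerate Kolmogorov-Type Equations with Variable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the operator $\pt_t-b\,\pt_x-\pt_y(y^\al a\,\pt_y)$, with lower order terms and Dirichlet conditions, on the cylinder $\T_x\times(0,1)_y$. Here $0\le\al<1$, $a\in W^{2,\infty}$ is uniformly positive, and $b$ is Lipschitz and increases in $y$ at a prescribed rate. All coefficients may depend on $(t,x,y)$, so the variables do not separate. We measure their regularity in $x$ by requiring Fourier decay $e^{-\rho\omega(|k|)}$ for every $\rho>0$, where $\omega$ is a concave weight satisfying mild conditions. We prove that all such equations are observable from $y=1$ in every time if and only if $\liminf_{k\to\infty}\omega(k)k^{-1/2}(\log k)^{3/2}>0$. They all have unique continuation from $y=1$ if and only if $\int^\infty\omega(k)^{2/3}k^{-4/3}\df k=\infty$. In particular, Gevrey regularity of order $2$ in $x$ gives observability, whereas a real, smooth, time-dependent potential that is of every Gevrey order $s>2$ in $x$ can destroy unique continuation.

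\vspace{3mm}\noindent\textbf{Keywords:} Boundary observability, Degenerate Kolmogorov-type equation, Variable coefficients, Carleman estimates, Gevrey classes, Unique continuation.
\end{abstract}

\section{Introduction}

The observability of uniformly parabolic equations is a robust property. It holds for variable coefficients and survives the addition of any bounded potential (see, e.g., \cite{Coron,FI,LR}). Carleman estimates give a similar theory for one-dimensional equations that degenerate at the boundary \cite{ACF,CMV}. By duality, these results yield null controllability \cite{Coron}.

In this paper, we ask how much of this robustness remains for Kolmogorov-type equations.

Let $\T=\R/(2\pi\Z)$, $\Lambda=(0,1)$ and $\Omega=\T_x\times\Lambda_y$. Fix
\begin{equation}\label{range}
0\le\al<1,\qquad 1\le\gamma<2-\al,
\end{equation}
and consider
\begin{equation}\label{eq}
\begin{cases}
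\cP\vp:=\pt_t\vp-b\,\pt_x\vp-\pt_y(y^\al a\,\pt_y\vp)+\tilde b\,y^{\al/2}\pt_y\vp+q\vp=0,&\text{in }(0,\infty)\times\Omega,\\
\vp=0,&\text{on }(0,\infty)\times\pt\Omega,\\
\vp(0)=\vp^0\in L^2(\Omega).
\end{cases}
\end{equation}
The coefficients are real functions of $(t,x,y)\in\R\times\Omega$. Our structural assumption is
\begin{itemize}
\item[(H1)] $a\in W^{2,\infty}$, $b\in W^{1,\infty}$, $\tilde b,q\in L^\infty$, and for some $c_*>0$,
\[
a\ge c_*,\qquad b(t,x,y')-b(t,x,y)\ge c_*(y'-y)^\gamma\quad\text{for }y<y'.
\]
\end{itemize}
It allows $b=y^\gamma$, and every bounded Lipschitz $b$ with $\pt_yb\ge c_*$.

For $\al=0$ and $b=y$, null controllability was studied in \cite{BZ,B,LRM}. Quadratic shears produce a minimal time \cite{B,BHHR,DR}, and obstructions for vertical control strips are given in \cite{K}. The closest work is that of Yang, Gu, Zhou and Shokor \cite{YGZS}, who proved
\begin{equation}\label{obs}
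\|\vp(T)\|_{L^2(\Omega)}^2\le C_T\int_0^T\|\pt_y\vp(t,\cdot,1)\|_{L^2(\T)}^2\df t
\end{equation}
for every $T>0$ and $\al\in(0,1)$, for the model operator
\[
\cP_0=\pt_t-y\,\pt_x-\pt_y(y^\al\pt_y).
\]
In all these works the coefficients are independent of $x$, and the proofs rest on a Fourier decomposition in $x$. They do not apply to $\cP_0+\cos x$, for instance. On the other hand, the Crocco equation that motivates these models \cite{MRV} has $x$-dependent coefficients when it is linearized at a general boundary layer.

We show that the answer depends on the regularity of the coefficients in $x$, and we find the threshold. An \emph{admissible weight} is an increasing concave function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that, for large $k$, $\omega(k)\ge k^{1/3}$ and $\omega(k)/\sqrt k$ is nonincreasing. Writing $\widehat f_k(t,y)$ for the Fourier coefficients of $f$ in $x$, set
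\[
\cE_\omega=\Big\{f\colon\ [f]_\rho:=\sum_{k\in\Z}e^{\rho\omega(|k|)}\|\widehat f_k\|_{L^\infty(\R\times\Lambda)}<\infty\ \text{ for every }\rho>0\Big\}.
\]
Our regularity assumption, which concerns $x$ only, is
\begin{itemize}
\item[(H2)] $a,b,\tilde b,q\in\cE_\omega$.
\end{itemize}
For $\al,\gamma$ as in \eqref{range} and an admissible weight $\omega$, we obtain two equivalences.

First, \eqref{obs} holds for every $T>0$ and every equation satisfying (H1)--(H2) if and only if
\begin{equation}\label{O}
\liminf_{k\to\infty}\frac{\omega(k)(\log k)^{3/2}}{\sqrt k}>0.\tag{O}
\end{equation}

Second, every equation satisfying (H1)--(H2) has the unique continuation property, meaning that the right-hand side of \eqref{obs} vanishes only for $\vp^0=0$, if and only if
\begin{equation}\label{U}
\int_1^\infty\frac{\omega(k)^{2/3}}{k^{4/3}}\df k=\infty.\tag{U}
\end{equation}

When one of these conditions fails, the corresponding property fails for $\cP_0+q$, for all $T$, with a real smooth potential $q(t,x,y)\in\cE_\omega$. For $\omega(k)=\sqrt k(\log k)^{-r}$ with $r\ge0$, both conditions read $r\le3/2$. Thus Gevrey order $2$ in $x$ is sufficient, and no larger order is. For $\omega(k)=\sqrt k(\log k\,\log\log k)^{-3/2}$, unique continuation always holds, but observability can fail in every time.

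The exponents have a simple origin. A convex Carleman weight that rises by $N$ over an interior interval of length $\sigma$ controls the shear up to the frequency $K\approx N^2\sigma^{-3}$. The remaining part of the solution has size $e^{-\omega(K)}$, which is harmless if $\omega(K)\gtrsim N$. Hence smallness at the level $e^{-N}$ travels the distance
\begin{equation}\label{ell}
\ell(K):=\big(\omega(K)/\sqrt K\big)^{2/3},
\end{equation}
at the price of dividing $N$ by a constant. The counterexamples double their frequency over intervals of about the same length.

Several ingredients come from earlier work. The Carleman weight at the degenerate boundary and the multiplier in Lemma \ref{L:1d} are those of \cite{YGZS}. Carleman estimates were combined with a priori Gevrey bounds in \cite{IK}, and our time iteration is of Lebeau--Robbiano type \cite{LR,M}. The gluing of modes in Section \ref{S5} follows the method of Cohen and Pli\'s as developed in \cite{H}. Nonuniqueness with smooth potentials is classical for related degenerate operators \cite{LZ,Ba}. Gevrey order $2$ in time is known to be sufficient for unique continuation for Schr\"odinger operators \cite{FLL}. To our knowledge, neither the observability of \eqref{eq} nor the criteria \eqref{O} and \eqref{U} were known.

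Section \ref{S2} collects the functional setting. Section \ref{S3} proves a Carleman estimate with a high-frequency remainder. Section \ref{S4} bounds that remainder and proves that \eqref{O} and \eqref{U} are sufficient. Section \ref{S5} proves that they are necessary.

The main results are Theorems \ref{T:uc}, \ref{T:obs}, \ref{T:nouc} and \ref{T:noobs}.

\section{Preliminaries}\label{S2}

In Sections \ref{S2}--\ref{S4} we assume \eqref{range}, (H1) and (H2), with $\omega$ admissible. These assumptions, and hence all constants, are invariant under time translations. Since the coefficients are real, it suffices to consider real solutions. We write
\[
A=y^\al a,\qquad X=\pt_t-b\,\pt_x,\qquad S=-\pt_y(A\pt_y),\qquad D=-\im\pt_x,\qquad \jD=(1+D^2)^{1/2},
\]
and
\[
\beta=\frac{2-\al}{2+\gamma-\al},\qquad \beta_1=\frac{2-\al}{3-\al},\qquad m=\frac1{2\beta-1}.
\]
By \eqref{range}, $\frac12<\beta\le\beta_1\le\frac23$. The symbol $\|\cdot\|$ denotes the $L^2$ norm in all the variables present.

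For large $k$, the function $\ell$ in \eqref{ell} is nonincreasing and $\ell(k)\ge k^{-1/9}$. Condition \eqref{O} means that $\liminf\ell(k)\log k>0$. Condition \eqref{U} means that $\sum_j\ell(R^j)=\infty$ for one, and then every, $R>1$.

\subsection{Weighted Sobolev spaces}

Let $E$ be the completion of $C_0^\infty(\Lambda)$ for the norm $\|v\|_E=\|y^{\al/2}v'\|$. Since $\al<1$, its elements are continuous on $[0,1]$, vanish at both ends, and satisfy $\|v\|\le C\|v\|_E$. Set
\[
V_0=L^2(\T;E),\qquad \mathcal D=\{v\in E\colon y^\al v'\in H^1(\Lambda)\},\qquad p=\frac{1+\al}2,\qquad h=\frac{3\al-1}2.
\]
The norms of $L^2(\R;V_0)$ and $L^2(\R;V_0')$ are denoted by $\|\cdot\|_V$ and $\|\cdot\|_{V'}$.

\begin{lemma}[cf.\ {\cite[Lemma 3.1]{YGZS}}]\label{L:hardy}
For $v\in E$,
\begin{equation}\label{point}
|v(y)|^2\le2y^{-\al/2}\|v\|_E\|v\|.
\end{equation}
For $v\in\mathcal D$, we have $v'=O(y^{-\al})$, $v=O(y^{1-\al})$, and
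\begin{equation}\label{hardy}
\int_\Lambda y^{h-2}|v|^2\df y\le\frac4{(1-h)^2}\int_\Lambda y^h|v'|^2\df y<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Integrating $(|v|^2)'$ over $(y,1)$ gives \eqref{point}. If $v\in\mathcal D$, then $y^\al v'$ is bounded. This gives the pointwise bounds, and both integrands in \eqref{hardy} are $O(y^{-p})$. Finally, $(1-h)\int y^{h-2}|v|^2=2\Real\int y^{h-1}v'\bar v$, and we apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Weak solutions}

We use two standard facts from the variational theory \cite{Lions}.

(1) If $w\in L^2_tV_0$ and $Xw\in L^2_tV_0'$, then mollification in $x$ and Friedrichs' lemma give $w\in C_tL^2(\Omega)$ and
\begin{equation}\label{enid}
\frac{\mathrm d}{\mathrm dt}\|w(t)\|^2=2\Real\langle Xw,w\rangle-\int_\Omega b_x|w|^2.
\end{equation}
Together with a Galerkin approximation, this shows that $\cP\vp=f\in L^2$, $\vp(0)=\vp^0$ has a unique solution in $L^2(0,T;V_0)$, and
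\begin{equation}\label{energy}
\sup_{0\le t\le T}\|\vp(t)\|+\|\vp\|_{L^2(0,T;V_0)}\le Ce^{CT}\big(\|\vp^0\|+\|f\|\big).
\end{equation}

(2) The operator $S$ is given by a symmetric coercive form on $V_0$ that is $C^1$ in time, so it has maximal $L^2$ regularity. Since $a$ is Lipschitz in $y$, its domain is $L^2(\T;\mathcal D)$. Thus, if $w\in L^2(0,T;V_0)$, $w(0)=0$ and $(\pt_t+S)w\in L^2$, then
\begin{equation}\label{maxreg}
\|w_t\|+\|\pt_y(y^\al w_y)\|+\|w_y|_{y=1}\|\le C_T\|(\pt_t+S)w\|.
\end{equation}

\subsection{Exponential Fourier multipliers}

For $M\ge1$, let $\omega_M=\min\{\omega,M\}$.

\begin{lemma}\label{L:conj}
Let $f\in\cE_\omega$, $r\in\R$, $\rho>0$, and $W=e^{\vartheta\omega_M(|D|)}$ with $0\le\vartheta\le\rho$. Then $WfW^{-1}-f$ maps $H^r(\T)$ to $H^{r+1/2}(\T)$, with a bound independent of $t,y,\vartheta$ and $M$. It also maps $H^r(\T)$ to $H^{r+1}(\T)$, with a bound depending on $M$.
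\end{lemma}

\begin{proof}
Let $k,l\in\Z$, $j=|k-l|$ and $\Delta=|\omega_M(|k|)-\omega_M(|l|)|$. By concavity, $\Delta\le\omega(j)$, and $\Delta\le j\,\omega_M(|l|)/|l|$ if $l\ne0$. Moreover $\omega(|l|)\le C|l|^{1/2}$. Hence the $(k,l)$ matrix entry of $WfW^{-1}-f$ is at most
\[
C\|\widehat f_{k-l}\|_\infty\,j\,e^{\rho\omega(j)}\min\{\langle l\rangle^{-1/2},M\langle l\rangle^{-1}\}.
\]
Every power of $j$ is $O(e^{\omega(j)})$. The claim follows from Peetre's inequality and Young's convolution inequality.
\end{proof}

\section{Carleman estimate}\label{S3}

This section uses only (H1). Let $N$ be large, let $\sigma>0$ be small, and let $y_0=0$ or $\sigma\le y_0<1$. For $y_0\le y\le y_0+3\sigma$, define
\begin{equation}\label{weight}
\eta(y)=\begin{cases}N(y/\sigma)^{(3-\al)/2},&\text{if }y_0=0,\\ Ne^{(y-y_0)/\sigma},&\text{if }y_0\ge\sigma,\end{cases}
\qquad\qquad K_*=\frac{N^2(y_0+\sigma)^\al}{\sigma^3}.
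\end{equation}
Then $0\le\eta\le21N$. We denote by $\Pi_K$ the projection onto the frequencies $|k|>K$ in $x$.

\subsection{Conjugate operator decomposition}

Let $z$ be a real function with
\begin{equation}\label{class}
z\in L^2(\R\times\T;\mathcal D),\qquad z_t,z_x\in L^2,\qquad \supp z\text{ compact and contained in }\{y_0\le y\le y_0+3\sigma\}.
\end{equation}
By mollification we may assume in the computation that $z$ is smooth in $(t,x)$ with values in $\mathcal D$. Set $\psi=e^\eta z$ and $B=A\eta'$. Then $e^\eta(X+S)z=P_1\psi+P_2\psi$, where
\[
P_1\psi=S\psi-A\eta'^2\psi,\qquad P_2\psi=X\psi+2B\psi_y+B_y\psi.
\]
By Lemma \ref{L:hardy}, $\psi$ takes values in $\mathcal D$ and each of these terms is in $L^2$. The boundary terms arising below are $O(y^{(1-\al)/2})$ as $y\to0$, so they vanish there. Define
\[
\mu=2A\eta''+A_y\eta'=\frac{(A\eta'^2)_y}{\eta'},\qquad \cI=\int\mu A\,(\psi_y^2+\eta'^2\psi^2),
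\]
where $\int$ is the integral over $\R\times\Omega$.

\subsection{Computation}

(1) Since $\pt_yX\psi=X\psi_y-b_y\psi_x$,
\[
(P_1\psi,X\psi)=-\frac12\int\big(A_t-(bA)_x\big)(\psi_y^2-\eta'^2\psi^2)-\int Ab_y\psi_x\psi_y=:R_1+R_2.
\]

(2) Integrating by parts in $y$, and using $A\eta''+B_y=\mu$,
\[
(S\psi,2B\psi_y+B_y\psi)=\int\mu A\psi_y^2+R_3-\iint_{y=1}\eta'A^2\psi_y^2,\qquad R_3:=\int AB_{yy}\psi\psi_y.
\]

(3) Similarly,
\[
(-A\eta'^2\psi,2B\psi_y+B_y\psi)=-\int A\eta'^2(B\psi^2)_y=\int\mu A\eta'^2\psi^2.
\]
Adding (1)--(3), we obtain
\begin{equation}\label{ident}
\cI+R_1+R_2+R_3\le\frac12\|e^\eta(X+S)z\|^2+C\frac N\sigma\|\psi_y|_{y=1}\|^2.
\end{equation}

\subsection{Estimate}

We claim that, for small $\sigma$ and large $N$, the function $\underline\mu(y)=\inf_{t,x}\mu$ and the terms above satisfy
\begin{equation}\label{four}
\underline\mu\ge cN,\qquad \underline\mu\,\eta'\ge cK_*,\qquad |R_3|\le\tfrac34\cI,\qquad \cI\ge cN^{4\beta}\|\psi\|^2.
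\end{equation}

(4) Let $y_0\ge\sigma$. Then $y\asymp y_0$ and $\eta'\asymp N/\sigma$ on the support. We have
\[
\mu\ge y^\al\eta'\Big(\frac{2a}\sigma-|a_y|\Big)\ge c\,\frac{Ny_0^\al}{\sigma^2},\qquad |B_{yy}|\le C\,\frac{Ny_0^\al}{\sigma^3}\le\frac CN\mu\eta',\qquad \mu A\eta'^2\ge cN^3.
\]
Since $4\beta<3$, this gives \eqref{four}.

(5) Let $y_0=0$. Then $\eta'=sy^{(1-\al)/2}$, where $s\ge N$ and $s^2\asymp K_*$. Hence $B=sy^pa$ and $\mu=sy^{p-1}(a+ya_y)$, which gives the first two bounds in \eqref{four}. With $\bar a=a(t,x,0)$,
\[
\mu A=s\bar a^2y^h\big(1+O(\sigma)\big),\qquad |AB_{yy}|\le s\bar a^2y^{h-1}\big(p(1-p)+O(\sigma)\big).
\]
We apply the Cauchy--Schwarz inequality and \eqref{hardy} for each fixed $(t,x)$. Since
\[
\frac{2p(1-p)}{1-h}=\frac{1+\al}3<\frac34,
\]
we get $|R_3|\le\frac34\cI$. Using \eqref{hardy} again,
\[
\cI\ge c\int(sy^{h-2}+s^3y^p)\psi^2\ge cs^{4\beta_1}\|\psi\|^2.
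\]
Indeed, the first weight decreases, the second increases, and both equal $s^{4\beta_1}$ at $y=s^{-2/(3-\al)}$. This proves \eqref{four}.

(6) Since $\mu\ge cN$ and $|A_t-(bA)_x|\le CA$,
\begin{equation}\label{low}
|R_1|+\|y^{\al/2}\psi_y\|^2+\|e^\eta y^{\al/2}z_y\|^2+\|\psi\|^2\le\frac CN\,\cI.
\end{equation}
This absorbs $R_1$, and allows us to replace $X+S$ by $\cP$ in \eqref{ident}.

(7) It remains to bound $R_2$. Let $|\cdot|_x$ be the norm of $L^2(\T)$. Then $|\psi_x|_x\le K|\psi|_x+|\Pi_K\psi_x|_x$. The second bound in \eqref{four} gives $\cI\ge cK_*\iint y^\al|\psi|_x|\psi_y|_x\df y\df t$. Together with \eqref{low}, this yields
\[
|R_2|\le C\Big(\frac K{K_*}+\frac1N\Big)\cI+C\|\Pi_K\psi_x\|^2.
\]
Inserting (4)--(7) in \eqref{ident}, we have proved the following.

\begin{proposition}\label{P:carl}
There are positive constants $c_0,\sigma_0,N_0,C$, depending only on $\al$ and the bounds in (H1), with the following property. Let $N\ge N_0$, $0<\sigma\le\sigma_0$, $0\le K\le c_0K_*$, and let $y_0=0$ or $\sigma\le y_0<1$. Then every $z$ as in \eqref{class} satisfies
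\[
N^{2\beta}\|e^\eta z\|+\|e^\eta y^{\al/2}z_y\|\le C\Big(\|e^\eta\cP z\|+\|e^\eta\Pi_Kz_x\|+\sqrt{N/\sigma}\,\big\|(e^\eta z_y)|_{y=1}\big\|\Big).
\]
\end{proposition}

\section{Observability}\label{S4}

\subsection{A uniform a priori estimate}

We show that solutions acquire the regularity in $x$ of the coefficients. The first lemma concerns a frozen shear.

\begin{lemma}\label{L:1d}
Let $b_0=b(t_0,x_0,\cdot)$, $n\ge1$, $|k|\ge n$ and $\tau\in\R$. If $v\in E$ and $(\tau-kb_0)v=g_1+g_2$, then
\[
n^{\beta/2}\|v\|\le C\big(\|v\|_E+\|g_1\|_{E'}+n^{-\beta/2}\|g_2\|\big),
\]
where $C$ depends only on $\al$ and $c_*$.
\end{lemma}

\begin{proof}
Put $L=n^\beta$, and let $\bar y\in[0,1]$ minimize $|b_0-\tau/k|$. By (H1),
\[
(b_0(y)-\tau/k)\operatorname{sgn}(y-\bar y)\ge c_*|y-\bar y|^\gamma.
\]
Define $d>0$ by $(\bar y+d)^\al=Ld^2$. Then $d^{2-\al}\ge1/L$, so $|k|d^\gamma\ge L$. The function $\chi=\max\{-1,\min\{1,(y-\bar y)/d\}\}$ satisfies $\|\chi v\|_E\le\|v\|_E+L^{1/2}\|v\|$. Testing the equation with $\chi v$ gives
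\[
c_*L\int_{|y-\bar y|\ge d}|v|^2\df y\le\big(\|g_1\|_{E'}+L^{-1/2}\|g_2\|\big)\big(\|v\|_E+L^{1/2}\|v\|\big).
\]
By \eqref{point},
\[
L\int_{|y-\bar y|<d}|v|^2\df y\le CLd(\bar y+d)^{-\al/2}\|v\|_E\|v\|=CL^{1/2}\|v\|_E\|v\|.
\]
We add these estimates and use Young's inequality.
\end{proof}

At frequency $n$, freezing $b$ on the scale $n^{-1/2}$ produces an error of size $n^{1/2}$. This is smaller than the gain $n^\beta$, which leads to the next lemma.

\begin{lemma}\label{L:sub}
Let $w\in L^2(\R;V_0)$ and $Xw=g_1+g_2$, with $g_1\in L^2(\R;V_0')$ and $g_2\in L^2$. Then
\[
\|\jD^{\beta/2}w\|\le C\big(\|w\|_V+\|g_1\|_{V'}+\|\jD^{-\beta/2}g_2\|\big).
\]
\end{lemma}

\begin{proof}
{\it Step 1}. Assume that $w$ has frequencies in $2n\le|k|\le8n$, where $n$ is a positive integer. Let $\zeta(t,x)$ be the multiple of $e^{-nt^2}\cos^{2n}(x/2)$ with norm $1$ in $L^2(\R\times\T)$. It is a trigonometric polynomial of degree $n$ in $x$. Taking $|x|\le\pi$, it satisfies
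\[
\|\nabla\zeta\|\le Cn^{1/2},\qquad \|(|t|+|x|)\zeta\|\le Cn^{-1/2}.
\]
Let $\zeta_0=\zeta(\cdot-t_0,\cdot-x_0)$ and $b_0=b(t_0,x_0,\cdot)$. Then $\zeta_0w$ has frequencies in $|k|\ge n$, and
\[
(\pt_t-b_0\pt_x)(\zeta_0w)=\zeta_0g_1+\zeta_0g_2+r_0,\qquad r_0=(\pt_t\zeta_0-b_0\pt_x\zeta_0)w+\zeta_0(b-b_0)w_x.
\]
Since $b$ is bounded and Lipschitz,
\[
\iint\|r_0\|^2\df t_0\df x_0\le Cn\|w\|^2+Cn^{-1}\|w_x\|^2\le Cn\|w\|^2.
\]
We take the Fourier transform in $(t,x)$, apply Lemma \ref{L:1d}, square, and integrate in $(t_0,x_0)$. This gives
\[
n^{\beta/2}\|w\|\le C\big(\|w\|_V+\|g_1\|_{V'}+n^{-\beta/2}\|g_2\|+n^{(1-\beta)/2}\|w\|\big).
\]
As $\beta>\frac12$, the last term is absorbed when $n$ is large.

{\it Step 2}. Let $\Delta_j=\pi_j(D)$ be a smooth dyadic partition of unity, with $\pi_j$ supported in $2^{j-1}\le|k|\le2^{j+1}$ for $j\ge1$. Then
\[
X\Delta_jw=\Delta_jg_1+\Delta_jg_2+[\Delta_j,b]w_x.
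\]
Distinguishing the cases $|k-l|\ge|l|/2$ and $|k-l|<|l|/2$, we find
\[
|l|\Big(\sum_j|\pi_j(k)-\pi_j(l)|^2\Big)^{1/2}\le C|k-l|.
\]
Since $\sum_k|k|\|\widehat b_k\|_\infty<\infty$, it follows that $\sum_j\|[\Delta_j,b]w_x\|^2\le C\|w\|^2$. We apply Step 1 to $\Delta_jw$ for large $j$ and sum the squares. The low frequencies and the commutators are controlled by $\|w\|\le C\|w\|_V$.
\end{proof}

\begin{proposition}\label{P:smooth}
For every $\rho>0$ there is $C_\rho$ such that the solutions of \eqref{eq} satisfy
\[
\|e^{\rho\omega(|D|)}\vp\|_{L^2(\delta,4\delta;V_0)}\le\exp(C_\rho\delta^{-m})\|\vp^0\|,\qquad 0<\delta\le1.
\]
\end{proposition}

\begin{proof}
Choose $\vartheta,\chi\in C_0^\infty(0,5\delta)$ with $0\le\vartheta\le\rho$, $0\le\chi\le1$, $\vartheta=\rho$ on $[\delta,4\delta]$, $\chi=1$ near $\supp\vartheta$, and $|\vartheta'|+|\chi'|\le C/\delta$. Let $W=e^{\vartheta(t)\omega_M(|D|)}$ and $w=W\chi\vp$. Then $(X+S)w=f_1+f_2$, where
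\begin{align*}
f_1&=\pt_y\big(y^\al(WaW^{-1}-a)w_y\big),\\
f_2&=\vartheta'\omega_M(|D|)w+(WbW^{-1}-b)w_x-W\tilde bW^{-1}y^{\al/2}w_y-WqW^{-1}w+\chi'\vp.
\end{align*}
For fixed $M$, Lemma \ref{L:conj} shows that $f_1\in L^2(\R;V_0')$ and $f_2\in L^2$. Set
\[
\cN(w)=\|w\|_V+\|\jD^{\beta/2}w\|,\qquad \mathcal R=\|f_1\|_{V'}+\|\jD^{-\beta/2}f_2\|.
\]
Lemma \ref{L:sub}, with $g_1=f_1-Sw$, gives $\cN(w)\le C(\|w\|_V+\mathcal R)<\infty$. By \eqref{enid}, $\|w\|_V^2\le C\mathcal R\,\cN(w)+C\|w\|^2$. Hence $\cN(w)\le C(\mathcal R+\|w\|)$.

Let $\varepsilon=\beta-\frac12$, so that $0<\varepsilon<\beta/2$. By Lemma \ref{L:conj}, uniformly in $M$,
\[
\mathcal R\le C\|\jD^{-\beta/2}w\|_V+C\delta^{-1}\|\jD^{(1-\beta)/2}w\|+C\delta^{-1}\|\vp^0\|.
\]
Since $(1-\beta)/2=\beta/2-\varepsilon$, we conclude that
\[
\cN(w)\le C'\delta^{-1}\big(\cN(\jD^{-\varepsilon}w)+\|\vp^0\|\big).
\]
The frequencies $|k|>K:=(2C'/\delta)^{1/\varepsilon}$ contribute at most $\frac12\cN(w)$ to the right-hand side. By \eqref{energy}, the others contribute at most $C\delta^{-1}Ke^{\rho\omega(K)}\|\vp^0\|$. Finally, $\omega(K)\le CK^{1/2}\le C\delta^{-m}$, and we let $M\to\infty$.
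\end{proof}

In particular, $\vp_x$ is locally in $L^2$ for $t>0$. By \eqref{maxreg}, Proposition \ref{P:carl} applies to cut-offs of $\vp$, and $\vp_y|_{y=1}\in L^2_{\rm loc}((0,\infty);L^2(\T))$.

\subsection{Propagation of smallness}

For an interval $I\Subset(0,\infty)$ and $Y\ge0$, define
\[
\cF(Y,I)^2=\int_I\int_\T\Big(\vp_y(t,x,1)^2+\int_{\{Y<y<1\}}(\vp^2+y^\al\vp_y^2)\df y\Big)\df x\df t.
\]
For $Y\ge1$, only the boundary term is present.

\begin{lemma}\label{L:step}
There are $N_*,C_1,c_1>0$ with the following property. Let $\rho\ge1$, and let $\vp$ solve \eqref{eq} with $\|e^{\rho\omega(|D|)}\vp\|_{L^2(I;V_0)}\le1$. Let $y_0=0$ or $\sigma\le y_0<1$, and assume that
\begin{equation}\label{stepcond}
N\ge N_*,\qquad \frac1N\le\sigma\le\sigma_0,\qquad \sigma(y_0+\sigma)^{-\al/3}\le c_1\rho^{2/3}\ell(N^4).
\end{equation}
Let $I'$ be $I$ shortened by $C_1N^{-1/m}$ at each end. Put $Y=y_0+\sigma$ if $y_0>0$, and $Y=0$ if $y_0=0$. Then
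\[
\cF(y_0+2\sigma,I)\le e^{-25N}\quad\Longrightarrow\quad\cF(Y,I')\le e^{-N}.
\]
\end{lemma}

\begin{proof}
{\it Step 1}. Let $K=\min\{c_0K_*,N^4\}$. If $K=N^4$, then $\omega(K)\ge N^{4/3}$. Otherwise $c_0N^2\le K\le N^4$, and \eqref{stepcond} gives
\[
\rho\,\omega(K)=\rho K^{1/2}\ell(K)^{3/2}\ge\rho(c_0K_*)^{1/2}\ell(N^4)^{3/2}\ge c_0^{1/2}c_1^{-3/2}N.
\]
In both cases $\rho\omega(K)\ge50N$, provided $c_1$ is small and $N_*$ is large. Since $k\le Ce^{\omega(k)/2}$, we obtain
\begin{equation}\label{tail}
\|\Pi_K\vp_x\|_{L^2(I\times\Omega)}\le Ce^{-25N}.
\end{equation}

{\it Step 2}. Let $\tau=C_1N^{-1/m}=C_1N^{1-2\beta}$ and
\[
\theta(t)=\frac{\exp\big(25N\min\{1,\operatorname{dist}(t,\R\setminus I)/\tau\}\big)-1}{e^{25N}-1}.
\]
Then $\theta=0$ outside $I$, $\theta=1$ on $I'$, and $|\theta'|\le25C_1^{-1}N^{2\beta}(\theta+2e^{-25N})$.

Let $\chi(y)$ be a cut-off at scale $\sigma$ supported in $[y_0,y_0+3\sigma]$. We take $\chi=1$ on $[y_0+\sigma/10,y_0+2\sigma]$ if $y_0>0$, and $\chi=1$ on $[0,2\sigma]$ if $y_0=0$. For $z=\theta\chi\vp$,
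\[
\cP z=\theta'\chi\vp+\theta[\cP,\chi]\vp,\qquad |[\cP,\chi]\vp|\le CN^2(|\vp|+y^{\al/2}|\vp_y|)\mathbf 1_{\supp\chi'}.
\]
We apply Proposition \ref{P:carl}. For large $C_1$, the term $25C_1^{-1}N^{2\beta}\|e^\eta z\|$ is absorbed. Four terms are $O(N^2e^{21N-25N})$: the rest of $\theta'\chi\vp$, the commutator on $y\ge y_0+2\sigma$, the boundary term, and, by \eqref{tail}, the high-frequency term. If $y_0>0$, there remains the commutator on $[y_0,y_0+\sigma/10]$, where $\eta\le1.2N$. Hence
\[
\|e^\eta z\|+\|e^\eta y^{\al/2}z_y\|\le CN^2\big(e^{-4N}+\mathbf 1_{y_0>0}\,e^{1.2N}\big).
\]
For $t\in I'$ and $Y\le y\le y_0+2\sigma$, we have $z=\vp$. There $\eta\ge2.7N$ if $y_0>0$, and $\eta\ge0$ if $y_0=0$. Therefore $\cF(Y,I')\le CN^2e^{-1.5N}\le e^{-N}$.
\end{proof}

\subsection{Unique continuation and observability}

\begin{theorem}\label{T:uc}
Assume \eqref{range}, (H1) and (H2), with an admissible weight satisfying \eqref{U}. Let $T>0$. If a solution of \eqref{eq} satisfies $\vp_y(t,x,1)=0$ on $(0,T)\times\T$, then $\vp^0=0$.
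\end{theorem}

\begin{proof}
Fix $I\Subset(0,T)$ and $y_*\in(0,1)$. By Proposition \ref{P:smooth}, we may normalize $\vp$ so that $\|e^{\omega(|D|)}\vp\|_{L^2(I;V_0)}\le1$. For $j\ge j_0$, set
\[
N_j=25^j,\qquad \sigma_j=\varepsilon\,\ell(N_j^4),\qquad Y_{j_0}=y_*,\qquad Y_{j+1}=Y_j+\sigma_j.
\]
Fix $\varepsilon$ small in terms of $y_*$. Note that $\sigma_j\ge\varepsilon N_j^{-4/9}$. For all large $j_0$, the parameters $N=N_j$, $\sigma=\sigma_j$, $y_0=Y_j-\sigma_j$ and $\rho=1$ then satisfy $y_0\ge\sigma$ and \eqref{stepcond}.

By \eqref{U}, there is a first index $J$ with $Y_J\ge1$, and $\cF(Y_J,I)=0$. Applying Lemma \ref{L:step} for $j=J-1,\dots,j_0$, we obtain $\cF(y_*,I'')\le e^{-N_{j_0}}$, where $I''$ is $I$ shortened by at most $CN_{j_0}^{-1/m}$. Letting $j_0\to\infty$ shows that $\vp=0$ on $I\times\T\times(y_*,1)$. Since $I$ and $y_*$ are arbitrary and $\vp\in C([0,T];L^2(\Omega))$, we get $\vp^0=0$.
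\end{proof}

\begin{theorem}\label{T:obs}
Assume \eqref{range}, (H1) and (H2), with an admissible weight satisfying \eqref{O}. For every $T>0$ there is $C_T$ such that all solutions of \eqref{eq} satisfy
\[
\|\vp(T)\|_{L^2(\Omega)}^2\le C_T\int_{T/2}^T\|\pt_y\vp(t,\cdot,1)\|_{L^2(\T)}^2\df t.
\]
In particular, this holds under \eqref{range} and (H1) if the coefficients are of Gevrey order $2$ in $x$, uniformly in $(t,y)$.
\end{theorem}

\begin{proof}
{\it Step 1}. Crossing the cylinder.

Let $\kappa=1/(4m)$. For large $N$, set
\[
n=\Big\lfloor\frac{\kappa\log N}{\log25}\Big\rfloor,\qquad Y_j=(j/n)^2,\qquad N_j=25^{j-4}N\quad(4\le j\le n).
\]
Then $N\le N_j\le N^{1+\kappa}\le N^2$. For $j=n-1,\dots,5$, we use Lemma \ref{L:step} with the parameter $N_j$, with $\sigma=Y_{j+1}-Y_j$, and with $y_0=Y_j-\sigma$. Here $y_0\ge\sigma$ because $j^2\ge2(2j+1)$. We then use it once more with $N_4=N$, $\sigma=Y_5/2$ and $y_0=0$.

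In each case $n^{-2}\le\sigma\le6/n$ and $\sigma(y_0+\sigma)^{-\al/3}\le6/n$. By \eqref{O}, $\ell(N_j^4)\ge\ell(N^8)\ge c/\log N$. We can therefore fix $\rho\ge1$ so that \eqref{stepcond} holds at every step, for all large $N$. Thus, if $\|e^{\rho\omega(|D|)}\vp\|_{L^2(I;V_0)}\le1$,
\begin{equation}\label{cross}
\cF(1,I)\le e^{-N^{1+\kappa}}\quad\Longrightarrow\quad\|\vp\|_{L^2(I''\times\Omega)}\le e^{-N},
\end{equation}
where $I''$ is $I$ shortened by at most $CN^{-1/m}$ at each end.

{\it Step 2}. An estimate on one time interval.

Let $0<\delta\le1$, $I=(\delta,4\delta)$ and $N=C_2\delta^{-m}$, with $C_2$ so large that $I''\supset(2\delta,3\delta)$. Let $\mathcal M=\exp(C_\rho\delta^{-m})\|\vp^0\|$ be the bound in Proposition \ref{P:smooth}.

If $\cF(1,I)\le e^{-N^{1+\kappa}}\mathcal M$, then \eqref{cross} and \eqref{energy} give $\|\vp(4\delta)\|\le C\delta^{-1/2}e^{-N}\mathcal M$. Otherwise, $\|\vp(4\delta)\|\le C\mathcal M\le Ce^{N^{1+\kappa}}\cF(1,I)$. Increasing $C_2$, we have in both cases
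\begin{equation}\label{onestep}
\|\vp(4\delta)\|\le Ce^{N^{1+\kappa}}\cF(1,I)+e^{-N/2}\|\vp^0\|.
\end{equation}

{\it Step 3}. Iteration.

Let $\delta_i=\min\{T,1\}/(16i^2)$, $T_0=T$ and $T_i=T_{i-1}-4\delta_i$. Then $T_i>T/2$ for all $i$. We apply \eqref{onestep} on $(T_i,T_{i-1})$, with $N=L_i:=C_2\delta_i^{-m}=L_1i^{2m}$. Since $\|\vp(T_i)\|$ is bounded, iteration gives
\[
\|\vp(T)\|\le C\,\cF\big(1,(T/2,T)\big)\sum_{i\ge1}\exp\Big(L_i^{1+\kappa}-\frac12\sum_{j<i}L_j\Big).
\]
The series converges, because $L_i^{1+\kappa}=O(i^{2m+1/2})$ while $\sum_{j<i}L_j\ge c(i-1)^{2m+1}$.

Finally, Gevrey order $2$ means that $\|\widehat f_k\|_\infty\le Ce^{-c\sqrt{|k|}}$. Such functions belong to $\cE_\omega$ when $\omega(k)=\sqrt k/\log k$ for large $k$, and this weight satisfies \eqref{O}.
\end{proof}

\section{Sharpness of the two conditions}\label{S5}

In this section $0\le\al<1$, the weight $\omega$ is admissible, and we perturb $\cP_0$ by a potential. The operator $\cP_0$ satisfies (H1) for every $\gamma\ge1$.

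\subsection{A chain of modes}

Let $k_0$ be a large integer and $k_n=2^nk_0$. Let $(d_n)_{n\ge1}$ be a finite or infinite nonincreasing sequence, and let $y_{n+1}=y_n+7d_n$. We assume that
\begin{equation}\label{data}
\ell(k_n)\le d_n\le\tfrac1{64},\qquad Z_n:=[y_n-d_n,y_n+d_n]\subset[\tfrac14,\tfrac12].
\end{equation}
Then $d_n\ge k_n^{-1/9}$, and
\begin{equation}\label{Mn}
M_n:=(k_nd_n^3)^{1/2}=\omega(k_n)\big(d_n/\ell(k_n)\big)^{3/2}\ge k_n^{1/3}.
\end{equation}
Below, $o(1)$ refers to $k_0\to\infty$. All estimates are uniform in $n$, in $y_1$ and in the sequence $(d_n)$.

For real $\lambda$ and $\xi_n$, the function
\[
u_n=e^{-\lambda t}\Real\big(e^{-\im k_n(x+\xi_nt)}f_n(y)\big)
\]
solves $\cP_0u_n=0$ if
\begin{equation}\label{ode}
(y^\al f_n')'=\big(\im k_n(y-\xi_n)-\lambda\big)f_n.
\end{equation}
We choose solutions that satisfy, on the intervals specified below,
\begin{equation}\label{wkb}
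\frac{f_n'}{f_n}=-e^{\im\pi/4}\big(k_n(y-\xi_n)y^{-\al}\big)^{1/2}(1+o(1)).
\end{equation}

(1) \emph{The mode $n=0$.} Let $\mathcal H$ be the completion of $C_0^\infty(0,\infty)$ for the norm $(\int Y^\al|\Phi'|^2+Y|\Phi|^2)^{1/2}$. It embeds compactly in $L^2(0,\infty)$. For $\zeta\in\mathbb C\setminus(-\infty,0]$, the operator $H(\zeta)=-\pt_Y(Y^\al\pt_Y)+\zeta Y$ is invertible from $\mathcal H$ to $\mathcal H'$, since $\zeta^{-1/2}H(\zeta)$ is coercive.

Let $\nu>0$ be the first eigenvalue of $H(1)$. By scaling, $H(\zeta)-\nu\zeta^{\beta_1}$ has a nontrivial kernel for all $\zeta>0$. By the analytic Fredholm theorem, the same holds at $\zeta=\im$. Let $\Phi$ be an element of this kernel with $\|\Phi\|=1$. It is the solution that decays at infinity, so the Liouville--Green asymptotics \cite[Chapter 6]{Olver} give $\Phi'/\Phi\sim-e^{\im\pi/4}Y^{(1-\al)/2}$. Set
\[
f_0(y)=k_0^{1/(6-2\al)}\Phi\big(k_0^{1/(3-\al)}y\big),\qquad \lambda+\im k_0\xi_0=\nu(\im k_0)^{\beta_1}.
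\]
Then $f_0(0)=0$, $0<\lambda\le Ck_0^{2/3}$, $\xi_0=o(1)$, and \eqref{ode} holds. On $[\frac14,1]$ we have \eqref{wkb} and $|f_0|\le1$. Moreover $\|f_0\|_{L^2(0,1/4)}=1+o(1)$.

(2) \emph{The modes $n\ge1$.} We keep the same $\lambda$ and take $\xi_n=y_n-2d_n$. Write $y=\xi_n+d_ns$ with $1\le s\le10$, and $y^\al f_n'/f_n=-(k_nd_n)^{1/2}v(s)$. Then \eqref{ode} becomes
\[
M_n^{-1}v'=y^{-\al}v^2-\im s+\frac{\lambda}{k_nd_n}.
\]
Here $M_n^{-1}$ and $\lambda/(k_nd_n)$ are $o(1)$. The function $v_0=(\im sy^\al)^{1/2}$ has a bounded derivative and $\Real v_0\ge c$. Thus $\tilde v=v-v_0$ satisfies $M_n^{-1}\tilde v'=y^{-\al}(2v_0+\tilde v)\tilde v+o(1)$, and $|\tilde v|$ cannot cross a fixed small level as $s$ decreases. The solution with $v(10)=v_0(10)$ therefore satisfies $v=v_0+o(1)$ on $[1,10]$.

This gives \eqref{wkb} on an interval containing $Z_n$ and $Z_{n+1}$. We normalize by $|f_n(y_n)|=|f_{n-1}(y_n)|$. By \eqref{ode} and \eqref{wkb}, $|f_n^{(j)}|\le C_jk_n^j|f_n|$ on these intervals, for all $n\ge0$.

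(3) \emph{Comparison of consecutive modes.} On $Z_n$,
\[
k_n(y-\xi_n)\le3k_nd_n,\qquad k_{n-1}(y-\xi_{n-1})\ge4k_nd_n.
\]
By \eqref{wkb}, $(\log|f_n/f_{n-1}|)'\ge c(k_nd_n)^{1/2}$ there. Let $Z_n^-=[y_n-d_n,y_n-d_n/2]$ and $Z_n^+=[y_n+d_n/2,y_n+d_n]$. Then
\begin{equation}\label{ratio}
|f_n|\le e^{-cM_n}|f_{n-1}|\ \text{ on }Z_n^-,\qquad |f_{n-1}|\le e^{-cM_n}|f_n|\ \text{ on }Z_n^+.
\end{equation}
Each $|f_n|$ is decreasing, so $|f_n(y_n)|\le1$. By \eqref{wkb} and \eqref{ratio}, for $n\ge1$,
\begin{equation}\label{size}
|f_n|\le e^{-cM_n}\ \text{ on }Z_{n+1},\qquad |f_{n+1}|\le e^{-cM_n}\ \text{ on its whole interval}.
\end{equation}

Let $\chi_n(y)$ rise from $0$ to $1$ inside $Z_n^-$ and return to $0$ inside $Z_{n+1}^+$, with $|\chi_n^{(j)}|\le C_jk_n^j$. For $n=0$, we take $\chi_0=1$ to the left of $Z_1^+$. Set
\[
u=\sum_n\chi_nu_n.
\]
Then $\cP_0u$ vanishes outside the intervals $Z_n^\pm$.

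\subsection{Construction of a real potential}

Since $u$ is real and oscillates, we cannot divide $\cP_0u$ by $u$. We first add a quadratic correction.

\begin{lemma}\label{L:pot}
Let $k_0$ be large, and suppose that the modes $n-1$ and $n$ both occur in $u$. There are real smooth functions $G_n$ and $q_n$, supported in $\{y\in Z_n\}$, such that
\[
(\cP_0+q_n)(u+G_nu^2)=0\quad\text{for }y\in Z_n,
\]
and $\|q_n\|_{C^j}+\|G_nu\|_{C^j}\le C_j/k_n$ for every $j$. Moreover $q_n\in\cE_\omega$, and there is $C_3$ such that
\begin{equation}\label{qrho}
M_n\ge C_3\rho\,\omega(k_n)\quad\Longrightarrow\quad[q_n]_\rho\le C/k_n.
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1}. We work on one of the intervals $Z_n^\pm$. There $u=u_i+w$, where $u_i$ is the larger mode in \eqref{ratio} and $w$ is the cut-off smaller one. Put $g=\cP_0u=\cP_0w$, $R=f_i'/f_i$, and
\[
U=|R|^2u-2(\Real R)u_y,\qquad Q=y^\al(u_y^2+uU),\qquad G=\frac g{2Q}.
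\]
Step 2 shows that $Q\ne0$ and $|Gu|\le\frac12$. Since $\cP_0(u^2)=2ug-2y^\al u_y^2$ and $g-2y^\al Gu_y^2=2y^\al GuU$,
\[
\cP_0(u+Gu^2)=u\big(2y^\al GU+u\cP_0G+2Gg-4y^\al G_yu_y\big).
\]
The required equation therefore holds with $G_n=G$ and
\begin{equation}\label{qdef}
q_n=-\frac{2y^\al GU+u\cP_0G+2Gg-4y^\al G_yu_y}{1+Gu}.
\end{equation}
Both functions extend smoothly by zero, because $g$ does.

{\it Step 2}. Let $\mathsf a=e^{-\lambda t}|f_i(y)|$. For real $x$ we have $Q=y^\al|u_y-Ru|^2$. If $w$ is replaced by $0$, this equals $y^\al(\Imag R)^2\mathsf a^2$, which is independent of $x$. By analytic continuation, that value is the same for complex $x$.

Now let $|\Imag x|\le\varepsilon M_n/k_n$. By \eqref{ratio}, derivatives of any fixed order satisfy
\[
\pt^ju_i=O(k_n^Ce^{\varepsilon M_n}\mathsf a),\qquad \pt^jw=O(k_n^Ce^{(\varepsilon-c)M_n}\mathsf a),\qquad \pt^jR=O(k_n^C).
\]
By \eqref{wkb}, $|\Imag R|$ is large. For small $\varepsilon$ we therefore get $|Q|\ge\mathsf a^2$, and then
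\[
\pt^jG=O\big(k_n^Ce^{(C\varepsilon-c)M_n}\mathsf a^{-1}\big),
\]
where $C$ depends on $j$. The factors $\mathsf a$ cancel in $Gu$ and in \eqref{qdef}. Taking $\varepsilon=0$ and using \eqref{Mn} gives the $C^j$ bounds.

Formula \eqref{qdef} involves only two derivatives of $G$. Hence, for a fixed small $\varepsilon>0$, the function $q_n$ is holomorphic in $x$ and bounded by $e^{-\varepsilon M_n}$ on the strip above. Its $k$th Fourier coefficient is then at most
\[
\exp\big(-\varepsilon M_n(1+|k|/k_n)\big).
\]
Since $\omega(k)=o(k)$, this shows that $q_n\in\cE_\omega$. By concavity, $\omega(|k|)\le\omega(k_n)(1+|k|/k_n)$. So $[q_n]_\rho\le Ck_ne^{-\varepsilon M_n/2}$ whenever $\rho\omega(k_n)\le\varepsilon M_n/2$, which proves \eqref{qrho}.
\end{proof}

\subsection{Failure of unique continuation and of observability}

We write $C_b^\infty$ for the smooth functions on $\R\times\overline\Omega$ that are bounded together with all their derivatives.

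\begin{theorem}\label{T:nouc}
Let $0\le\al<1$, and let $\omega$ be an admissible weight for which \eqref{U} fails. There is a real $q\in C_b^\infty\cap\cE_\omega$ such that \eqref{eq} with $\cP=\cP_0+q$ has a real solution with $\vp(t)\ne0$ for every $t\ge0$ and $\vp=0$ for $y\ge\frac12$.
\end{theorem}

\begin{proof}
For large $j$, the sequence $\ell_j=\ell(2^j)$ is nonincreasing and summable. Choose $\varepsilon_i>0$ with $\sum_j\min\{\ell_j,\varepsilon_i\}\le2^{-i}$, and set
\[
\ell_j^*=\ell_j+\sum_{i\ge1}\min\{\ell_j,\varepsilon_i\}.
\]
This sequence is also nonincreasing and summable, and $\ell_j^*/\ell_j\to\infty$. Take $k_0=2^{j_0}$, $d_n=\ell^*_{j_0+n}$ and $y_1=\frac13$. For large $j_0$, \eqref{data} holds for all $n$. Define
\[
q=\sum_{n\ge1}q_n,\qquad \vp=u+\sum_{n\ge1}G_nu^2.
\]
By \eqref{Mn}, $M_n/\omega(k_n)\to\infty$. For each $\rho$, \eqref{qrho} thus applies to all but finitely many $n$, and $q\in C_b^\infty\cap\cE_\omega$.

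By \eqref{size} and \eqref{Mn}, all derivatives of $\vp$ tend to zero as $y\uparrow\lim y_n$. So $\vp$ is smooth for $y>0$, vanishes for $y\ge\lim y_n$, and solves $(\cP_0+q)\vp=0$. For $y\le\frac14$ it equals $u_0$. Hence it satisfies the boundary conditions and is nonzero at every time.
\end{proof}

\begin{theorem}\label{T:noobs}
Let $0\le\al<1$, and let $\omega$ be an admissible weight for which \eqref{O} fails. There is a real $q\in C_b^\infty\cap\cE_\omega$ such that \eqref{obs} fails for $\cP=\cP_0+q$, for every $T>0$.
\end{theorem}

\begin{proof}
{\it Step 1}. A finite chain in a given interval.

Let $J\subset[\frac14,\frac12]$ be a closed interval with $0<|J|\le\frac1{64}$. Since \eqref{O} fails and $\ell$ is nonincreasing, there is a sequence of integers $K\to\infty$ along which $\ell(K)\log K\to0$. For such $K$, take
\[
k_0=K,\qquad n_*=\lceil3\log_2K\rceil,\qquad d_n=d:=\frac{|J|}{7n_*+2},\qquad y_1=\min J+d.
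\]
Then $Z_1,\dots,Z_{n_*+1}\subset J$, and $d/\ell(k_n)\ge d/\ell(K)\to\infty$. In particular, \eqref{data} holds for large $K$. Define
\[
u=\sum_{n=0}^{n_*}\chi_nu_n,\qquad v=u+\sum_{n=1}^{n_*}G_nu^2,\qquad q^J=\sum_{n=1}^{n_*}q_n.
\]
The potential $q^J$ is supported in $\{y\in J\}$, and $v=0$ for $y\ge\max J$. By Lemma \ref{L:pot} and \eqref{Mn}, $\|q^J\|_{C^j}+[q^J]_\rho\to0$ as $K\to\infty$, for all fixed $j$ and $\rho$.

The error $(\cP_0+q^J)v$ comes only from the last cut-off, on $Z_{n_*+1}^+$. By \eqref{size}, this error and its $x$-derivative are $O(k_{n_*}^Ce^{-cM_{n_*}})$, and $M_{n_*}\ge k_{n_*}^{1/3}\ge K^{4/3}$. Write $\|f\|_*=\sup_{t\ge0}(\|f(t)\|+\|f_x(t)\|)$. For large $K$ we obtain
\begin{equation}\label{quasi}
\|(\cP_0+q^J)v\|_*\le e^{-K},\qquad \|v\|_*<\infty,\qquad \|v(t)\|\ge c\exp(-CK^{2/3}t).
\end{equation}

{\it Step 2}. One potential for infinitely many chains.

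Choose disjoint intervals $J_1,J_2,\dots$ as above, with $J_{i+1}$ to the left of $J_i$. We apply Step 1 successively in $J_i$, with $K=K_i$, and obtain $v_i$ and $q^{J_i}$. We take $K_i\ge i$ so large that \eqref{quasi} holds and
\[
\|q^{J_i}\|_{C^i}+[q^{J_i}]_i\le2^{-i},\qquad \|q^{J_i}v_j\|_*\le2^{-i}e^{-K_j}\quad\text{for }j<i.
\]
Then $q=\sum_iq^{J_i}$ belongs to $C_b^\infty\cap\cE_\omega$. For $j<i$, the supports of $q^{J_j}$ and $v_i$ are disjoint. Hence
\[
\|(\cP_0+q)v_i\|_*\le2e^{-K_i}.
\]

{\it Step 3}. Conclusion.

Fix $T>0$. Let $\vp_i$ solve \eqref{eq} with $\cP=\cP_0+q$ and $\vp_i(0)=v_i(0)$, and put $w=\vp_i-v_i$. The operator $\cP_0$ commutes with translations in $x$, and $q_x$ is bounded. Applying \eqref{energy} to $w$ and to its difference quotients in $x$, we get
\[
\sup_{0\le t\le T}\big(\|w(t)\|+\|w_x(t)\|\big)\le C_Te^{-K_i}.
\]
We now use \eqref{maxreg}, \eqref{quasi}, and the fact that $v_i=0$ near $y=1$. This gives
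\[
\|\pt_y\vp_i|_{y=1}\|_{L^2((0,T)\times\T)}\le C_Te^{-K_i},\qquad \|\vp_i(T)\|\ge c\exp(-CTK_i^{2/3})-C_Te^{-K_i}.
\]
Letting $i\to\infty$ contradicts \eqref{obs}.
\end{proof}

\begin{remark}
(1) Take $\omega(k)=\sqrt k(\log k)^{-2}$ for large $k$ in Theorem \ref{T:nouc}. The resulting potential is of every Gevrey order $s>2$ in $x$. By increasing $k_0$, it can be made arbitrarily small in any given $C^j$ norm. Thus the inequality of \cite{YGZS} is unstable under small smooth real potentials, although it survives all bounded real potentials that are uniformly of Gevrey order $2$ in $x$.

(2) The potentials in Theorems \ref{T:nouc} and \ref{T:noobs} depend on time. For time-independent coefficients, \eqref{O} and \eqref{U} remain sufficient, but we do not claim that they are necessary.
\end{remark}

\end{document}
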